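\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Ran}{\mathrm{Ran}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}

\title{On the Exact Number of Measurements for Real Robust Phase Retrieval with Sparse Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a signal in $\R^n$ from the magnitudes of $m$ Gaussian measurements, $k$ of which have been altered by an adversary. The estimator minimizes the $\ell_1$ norm of the residual. Aravkin, Burke and He proved exact recovery for $k$ proportional to $m$ when $m\ge c_0n$, with an unspecified constant $c_0$. We determine how many measurements are really needed. If $m=2n+r$ with $r=o(n)$, the largest number of outliers that can be corrected for all signals is, with high probability, the integer part of
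\[
(1+o(1))\,\frac{r\,4^{-m/r}}{2e\log(n/r)}.
\]
Thus correcting $1\le k=o(n)$ outliers has a sharp threshold at $m=2n+(4+o(1))n/\log_2(n/k)$. Every $c_0>2$ is admissible, and $c_0=2$ is not. For a signal fixed in advance, the threshold is $m=n+(2+o(1))n/\log_2(n/k)$. In contrast, the objective built from squared magnitudes fails against a single outlier for all $m$ up to $(2+c)n$. We also find the order of the best sharpness constant.
\end{abstract}

\section{Introduction}
In real phase retrieval an unknown $x_*\in\R^n$ is to be found, up to sign, from the observations
\[
b_i=|\ip{a_i}{x_*}|^p,\qquad 1\le i\le m,
\]
where $p=1$ for amplitudes and $p=2$ for intensities. Let $A$ be the matrix with rows $a_i$. When some of the $b_i$ may be arbitrarily wrong, a standard estimator is
\begin{equation}\label{eq:obj}
\min_x\ f_p(x):=\norm{|Ax|^p-b}_1 .
\end{equation}
It is the phaseless version of $\ell_1$ decoding \cite{CT,DMT}. We study it in the usual model:
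\[
\mathrm{G:}\qquad A\in\R^{m\times n}\mbox{ has independent $N(0,1)$ entries.}
\]

Duchi and Ruan \cite{DR} analyzed $f_2$ for outliers at random positions. Aravkin, Burke and He \cite{ABH} allowed the positions to depend on $A$ and treated both values of $p$. Their main result \cite[Theorems 3.2 and 5.2]{ABH} provides constants $c_0$ and $s$ such that, for $m\ge c_0n$ and with high probability, $\argmin f_p=\{\pm x_*\}$ and $f_p$ is sharp whenever at most $sm$ observations are wrong. Huang, Li and Xu \cite{HLX} then found the best $s$ in the limit of large $m/n$. It is about $0.2043$ for $p=1$ and $0.1185$ for $p=2$.

These results take $m/n$ to be a sufficiently large constant. Without outliers, $2n-1$ measurements are necessary and almost surely sufficient to determine every signal \cite{BCE}. It follows that minimizing the $\ell_0$ norm of the residual corrects $k$ outliers as soon as $m\ge 2n-1+2k$. Our question is how close \eqref{eq:obj} comes to this count.

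\medskip
\noindent{\bf Contributions.}
Write $m=2n+r$ and set
\begin{equation}\label{eq:kappa}
\kappa:=\frac{r\,4^{-m/r}}{2e\log(n/r)} .
\end{equation}
We prove that, as $r/n\to0$, the largest number of outliers corrected by $f_1$ is $\lfloor(1+o(1))\kappa\rfloor$ with high probability (Theorem \ref{thm:main}). The formula covers the whole range from one outlier to a small constant fraction. Equivalently, the number of measurements needed for $1\le k=o(n)$ outliers is
\begin{equation}\label{eq:threshold}
m=2n+\frac{4n}{\Lambda-\log_2(2e\Lambda\log\Lambda)+o(1)},\qquad \Lambda:=\log_2\frac nk
\end{equation}
(Corollary \ref{cor:threshold}). In particular, the first outlier costs about $4n/\log_2n$ additional measurements, whereas it costs the $\ell_0$ decoder only two.

We obtain three further results.
\begin{enumerate}
\item For $p=1$ the conclusions of \cite{ABH}, including sharpness, hold for every $c_0>2$. Near $m=2n$ the best sharpness constant has order $\sqrt{\kappa r}$ (Section \ref{sec:sharp}).
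\item For $p=2$ there is a $c>0$ such that one outlier defeats \eqref{eq:obj} when $m\le(2+c)n$ (Theorem \ref{thm:p2}). So the two objectives need different oversampling ratios.
\item If $x_*$ is fixed before $A$ is drawn, while the outliers remain adversarial, the threshold for $f_1$ drops to $m=n+(2+o(1))n/\Lambda$ (Theorem \ref{thm:fixed}).
\end{enumerate}

The closest work near $m=2n$ concerns the Euclidean lower Lipschitz constant of $x\mapsto|Ax|$. That constant is governed by the least singular values of complementary sets of rows \cite{BW,BCMN}. Bandeira, Cahill, Mixon and Nelson \cite{BCMN} bounded it from below for Gaussian matrices by a union bound over all splittings of the rows. The factor $2^{-m/r}$ already occurs in their estimate, and our positive results use the same union bound. Shmalo \cite{Sh} used a second moment argument to find the exact exponential rate at $m=2n-1$. Wen, H\"aggblom and Yang \cite{WHY} obtained logarithmic decay rates at and just above that count, for more general entries. These are results on stability, not on exact correction of outliers. To reach \eqref{eq:kappa} we need an $\ell_1$ small ball estimate with the right constant. We also need so many unstable directions that one of them correlates with the corrupted rows.

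Section 2 outlines the argument and Section 3 states the main theorem. Sections 4 and 5 prove its two halves. Section 6 is about sharpness, and Section 7 about a fixed signal. Three technical lemmas are proved in the appendix.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\sigma_{\min}$ for the least singular value, and $\log$ for the natural logarithm. For $S\subseteq[m]:=\{1,\dots,m\}$, $A_S$ and $z_S$ are the restrictions to the rows in $S$. Absolute values and powers of vectors act entrywise. We put $\phi_1(x,y):=\min\{\norm{x-y},\norm{x+y}\}$. The Gaussian width of $K\subseteq\R^n$ is $\mathrm{w}(K):=\E\sup_{u\in K}\ip{\gamma}{u}$, where $\gamma\sim N(0,I_n)$. Variables $\chi_i$ in the same expression are independent chi variables with $i$ degrees of freedom.

Assumption G is in force throughout. Unless stated otherwise, $\eta\in(0,1)$ is fixed and
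\begin{equation}\label{eq:range}
m=2n+r,\qquad n/\log n\le r\le\eps_0n,\qquad \eps:=r/n,\qquad L:=\log(1/\eps),
\end{equation}
where $\eps_0=\eps_0(\eta)>0$ is sufficiently small. The symbol $o(\cdot)$ refers to $\eps\to0$ and is uniform in $n$. Since $n\ge e^{1/\eps}$, this limit forces $n\to\infty$, and every fixed power of $n$ is $e^{o(r)}$. The letter $c$ denotes positive constants that do not depend on $m$ or $n$.

\section{The Roadmap}
We keep the phaseless null space condition of \cite{ABH}.

\begin{definition}[$p$-Absolute Range Property \cite{ABH}]
The matrix $A$ has the $p$-ARP of order $k$ with constant $\psi\in(0,1)$ if every vector $\Delta=|Ax|^p-|Ay|^p$ satisfies
\[
\norm{\Delta_T}_1\le\psi\norm{\Delta_{T^c}}_1\qquad\mbox{whenever }|T|\le k.
\]
We say that the $p$-ARP is \emph{violated on $T$} if $\norm{\Delta_T}_1>\norm{\Delta_{T^c}}_1$ for some $x,y$.
\end{definition}

In the variables $u=x-y$ and $v=x+y$, which range freely over $\R^n$,
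\begin{equation}\label{eq:uv}
|\Delta_i|=\min\{|\ip{a_i}{u}|,|\ip{a_i}{v}|\}\quad(p=1),\qquad
|\Delta_i|=|\ip{a_i}{u}\ip{a_i}{v}|\quad(p=2).
\end{equation}

In \cite{ABH} the 1-ARP is derived from upper and lower bounds on $\norm{\Delta}_1/\phi_1(x,y)$ whose ratio is less than $2$. Near $m=2n$ this ratio is exponentially large in $n/r$, so we take another route. Put
\begin{equation}\label{eq:tau}
\tau:=\sqrt{\kappa n}=2^{-m/r}\sqrt{\frac{nr}{2eL}} .
\end{equation}
Suppose that $u$ and $v$ have components of length one in the span of $k$ corrupted rows. Then those rows carry an $\ell_1$ mass of at most about $\sqrt{kn}$. By \eqref{eq:uv}, the mass on the other rows is the cost of two $\ell_1$ regressions on complementary sets. We show that the cheapest splitting costs about $\tau$. The transition therefore occurs at $\sqrt{kn}=\tau$, that is, at $k=\kappa$. The two halves of the proof run as follows:
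\[
\begin{array}{ll}
k<\kappa:&\mathrm{G}\ \overset{\text{Lem \ref{lem:split}}}{\Longrightarrow}\ \text{no cheap splitting}\ \overset{\text{Lem \ref{lem:arp}}}{\Longrightarrow}\ \text{1-ARP}\ \overset{\text{Lem \ref{lem:det}}}{\Longrightarrow}\ \text{recovery},\\[8pt]
k>\kappa:&\mathrm{G}\ \overset{\text{Lem \ref{lem:width}}}{\Longrightarrow}\ \text{many cheap vectors}\ \overset{\text{Lem \ref{lem:fail}}}{\Longrightarrow}\ \text{violation}\ \overset{\text{Lem \ref{lem:det}}}{\Longrightarrow}\ \text{failure}.
\end{array}
\]

Besides the classical inequalities of Slepian, Sudakov and Anderson, we use the following facts.
\begin{enumerate}
\item[(F1)] Let $G$ be an $N\times d$ standard Gaussian matrix with $N\ge d$. Each of the events $\norm{G}>\sqrt N+\sqrt d+x$ and $\sigma_{\min}(G)<\sqrt N-\sqrt d-x$ has probability at most $e^{-x^2/2}$ \cite{DS}. In particular, $\norm A\le3\sqrt m$ with probability at least $1-e^{-m/2}$. Also, $\det(G^TG)$ has the law of $\prod_{i=N-d+1}^N\chi_i^2$.
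\item[(F2)] Let $F$ be $\lambda$-Lipschitz. Then $\Prob(|F-\E F|>x)$ is at most $2e^{-x^2/2\lambda^2}$ for the standard Gaussian measure, and at most $2e^{-cnx^2/\lambda^2}$ for the uniform measure on the unit sphere of $\R^n$ \cite{Le}.
\item[(F3)] For a product measure with $m$ factors and an event $\mathcal E$, the points at Hamming distance at least $\ell$ from $\mathcal E$ have measure at most $e^{-\ell^2/m}/\Prob(\mathcal E)$ \cite[Proposition 2.1.1]{Ta}.
\end{enumerate}

\section{Global minimization near $m=2n$}
We say that $f_p$ \emph{corrects $k$ outliers at $x_*$} if $\argmin f_p=\{\pm x_*\}$ for every $b$ that differs from $|Ax_*|^p$ in at most $k$ entries. Let $k_p(A,x_*)$ be the largest such $k$, or $-1$ if there is none, and let
\[
k_p(A):=\min_{x_*\in\R^n}k_p(A,x_*).
\]
The link with the $p$-ARP is elementary. Part (i) below is from \cite{ABH}.

\begin{lemma}\label{lem:det}
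{\rm(i)} Let $A$ have the $p$-ARP of order $k$ with constant $\psi$, and let $b$ differ from $|Ax_*|^p$ in at most $k$ entries. Then
\[
f_p(x)-f_p(x_*)\ge\frac{1-\psi}{1+\psi}\norm{|Ax|^p-|Ax_*|^p}_1\qquad\forall\,x\in\R^n.
\]
{\rm(ii)} If a pair $x,x_*$ violates the $p$-ARP on $T$, then $k_p(A,x_*)<|T|$.
\end{lemma}
\begin{proof}
Let $\Delta=|Ax|^p-|Ax_*|^p$, and let $b$ agree with $|Ax_*|^p$ outside $T$. The triangle inequality on $T$ gives
\begin{equation}\label{eq:basic}
f_p(x)-f_p(x_*)\ge\norm{\Delta_{T^c}}_1-\norm{\Delta_T}_1 ,
\end{equation}
which proves (i). Equality holds when $b_T=(|Ax|^p)_T$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is an $\eps_0>0$ with the following property. Let $A$ satisfy G, with $m=2n+r$ and $n/\log n\le r\le\eps_0n$, and let $\kappa$ be given by \eqref{eq:kappa}. Then, with probability at least $1-2e^{-\sqrt n}$,
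\[
\lfloor(1-\eta)\kappa\rfloor\ \le\ k_1(A)\ \le\ (1+\eta)\kappa .
\]
If instead $m\le2n+n/\log n$ and $n$ is large, then $k_1(A)<1$ with probability at least $1-e^{-\sqrt n}$.
\end{theorem}
\begin{proof}
For $m\ge2n-1$ the vector $|Ax|$ almost surely determines $\pm x$ for all $x$ \cite{BCE}. So the lower bound follows from Lemma \ref{lem:arp} and Lemma \ref{lem:det}(i). The upper bound follows from Lemma \ref{lem:fail} with $k=\lfloor(1+\eta)\kappa\rfloor+1$ and Lemma \ref{lem:det}(ii).

For the last claim take $r=\lceil n/\log n\rceil$. Then $\kappa\le n16^{-n/r}\to0$, so Lemma \ref{lem:fail} gives a violation on $T=\{1\}$. The violation survives the deletion of any rows other than the first.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $n\to\infty$ with $1\le k=o(n)$ and $m=(2+o(1))n$. Put $\Lambda=\log_2(n/k)$ and $z_k=\Lambda-\log_2(2e\Lambda\log\Lambda)$. For every fixed $\zeta>0$,
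\[
\Prob(k_1(A)\ge k)\longrightarrow
\begin{cases}
1&\mbox{if }m\ge2n+4n/(z_k-\zeta),\\
0&\mbox{if }m\le2n+4n/(z_k+\zeta).
\end{cases}
\]
\end{corollary}
\begin{proof}
With $z=4n/r$ we have $\kappa/k=2^{\Lambda-z}/(2ez\log(z/4))$. This is decreasing in $z$, and it tends to $2^{\pm\zeta}$ at $z=z_k\mp\zeta$. Apply Theorem \ref{thm:main} with $\eta$ small in terms of $\zeta$.
\end{proof}

\section{Assumption G $\implies$ 1-ARP below $\kappa$}
We start from a small ball estimate for one $\ell_1$ regression. It is proved in the appendix.

\begin{lemma}\label{lem:ball}
Let $d,\rho\ge1$ and $N=d+\rho$. Let $g\in\R^N$ and $G\in\R^{N\times d}$ be independent and standard Gaussian. For every $z\in\R^N$ and $x\ge0$,
\[
\Prob\Big(\min_w\norm{z+g+Gw}_1\le x\Big)\le\frac{1}{\sqrt{\rho!}}\Big(\frac{xh}{\sqrt d}\Big)^{\rho},
\qquad h:=3+\sqrt{2\log(eN/\rho)} .
\]
\end{lemma}

Given a subspace $W\subseteq\R^n$ and a set $S\subseteq[m]$, define a seminorm on $W$ by
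\[
\nu_S(\omega):=\min_{w\in W^\perp}\norm{A_S(\omega+w)}_1 .
\]

\begin{lemma}\label{lem:split}
Fix a set $\Omega\subseteq[m]$, a subspace $W$ of codimension $d=(1-o(1))n$, and unit vectors $\omega,\omega'\in W$. Suppose that $R:=|\Omega|-2d$ satisfies $r\le R\le(1+o(1))r$. Then, for fixed $\lambda\in(0,1)$,
\[
\Prob\Big(\min_{S\subseteq\Omega}\big[\nu_S(\omega)+\nu_{\Omega\setminus S}(\omega')\big]\le\lambda\tau\Big)\le(\lambda+o(1))^r .
\]
\end{lemma}
\begin{proof}
The seminorm $\nu_S$ is nondecreasing in $S$, and it vanishes almost surely if $|S|\le d$. So it suffices to consider splittings into sets of sizes $d+\rho_1$ and $d+\rho_2$, where $\rho_1,\rho_2\ge0$ and $\rho_1+\rho_2=R$.

Fix such a splitting and call the two terms $X_1$ and $X_2$. They are independent. If $\rho_1,\rho_2\ge1$, Lemma \ref{lem:ball} gives $\Prob(X_i\le x)\le C_ix^{\rho_i}$, with $C_i=(h_i/\sqrt d)^{\rho_i}/\sqrt{\rho_i!}$ and $h_i=3+\sqrt{2\log(em/\rho_i)}$. Hence
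\begin{align*}
\Prob(X_1+X_2\le x)&\le C_1\E(x-X_2)_+^{\rho_1}
\le C_1C_2\int_0^x\rho_1(x-y)^{\rho_1-1}y^{\rho_2}\,dy\\
&=C_1C_2\,x^R\,\frac{\rho_1!\,\rho_2!}{R!}.
\end{align*}
By the arithmetic--geometric mean inequality and concavity,
\[
(h_1^{\rho_1}h_2^{\rho_2})^{1/R}\le\bar h:=3+\sqrt{2\log(2em/R)}=(1+o(1))\sqrt{2L}.
\]
Using $\rho_1!\rho_2!\le R!$ and $R!\ge(R/e)^R$, we get
\[
\Prob(X_1+X_2\le x)\le\Big(x\bar h\sqrt{e/(dR)}\Big)^R .
\]
If one $\rho_i$ is zero, this bound comes directly from Lemma \ref{lem:ball}. At $x=\lambda\tau$ the base equals $(\lambda+o(1))2^{-m/r}<1$ by \eqref{eq:tau}. Since $R\ge r$, a union bound over at most $2^m$ splittings completes the proof.
\end{proof}

\begin{lemma}[Assumption G $\implies$ 1-ARP]\label{lem:arp}
With probability at least $1-e^{-\eta r/20}$, $A$ has the 1-ARP of order $k=\lfloor(1-\eta)\kappa\rfloor$ with constant $1-\eta/4$.
\end{lemma}
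\begin{proof}
We may assume $k\ge1$ and consider only sets with $|T|=k$. Since $\kappa\le r16^{-1/\eps}$ and $\log(n/\kappa)=O(1/\eps)$, we have $\kappa\log(n/\kappa)=o(r)$. Thus there are $e^{o(r)}$ such sets. By (F1), outside an event of probability $e^{-r}$,
\begin{equation}\label{eq:norms}
\norm A\le3\sqrt m,\qquad \max_{|T|=k}\norm{A_T}\le\sqrt n+\sqrt k+2\sqrt r=(1+o(1))\sqrt n .
\end{equation}

Fix $T$, condition on $A_T$, and let $W$ be the span of its rows. Choose a $\delta$-net of the unit sphere of $W$, where $\delta=\eta\tau/(60m)$. It can be taken to have at most $(3/\delta)^k=e^{o(r)}$ points. Apply Lemma \ref{lem:split} to each pair of net points, with $\Omega=T^c$, $d=n-k$, $R=r+k$ and $\lambda=1-\eta/10$. Then take a union bound over $T$. Under \eqref{eq:norms} each $\nu_S$ is $3m$-Lipschitz. Hence, with probability at least $1-e^{-\eta r/20}$, \eqref{eq:norms} holds and
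\begin{equation}\label{eq:allsplit}
\nu_S(\omega)+\nu_{T^c\setminus S}(\omega')\ge\lambda\tau-6m\delta=(1-\eta/5)\tau
\end{equation}
for every $T$, every $S\subseteq T^c$, and all unit vectors $\omega,\omega'$ in the corresponding $W$.

Now take any $u,v$ and let $\Delta$ be as in \eqref{eq:uv}. Let $\mu$ be the smaller of the lengths of the projections of $u$ and $v$ onto $W$. Let $S$ be the set of $i\in T^c$ with $|\ip{a_i}u|\le|\ip{a_i}v|$. By \eqref{eq:allsplit},
\[
\norm{\Delta_{T^c}}_1=\norm{A_Su}_1+\norm{A_{T^c\setminus S}v}_1\ge(1-\eta/5)\tau\mu .
\]
On the other hand,
\[
\norm{\Delta_T}_1\le\min\{\norm{A_Tu}_1,\norm{A_Tv}_1\}\le\sqrt k\norm{A_T}\mu\le(1+o(1))\sqrt{1-\eta}\;\tau\mu .
\]
The claim follows because $\sqrt{1-\eta}/(1-\eta/5)\le1-3\eta/10$.
\end{proof}

\section{Assumption G $\implies$ violation of $p$-ARP}
For an integer $\rho\in[r,4r]$ put
\[
N:=n-1+\rho,\qquad t:=2^{-m/\rho}\le2^{-1/(2\eps)} .
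\]
Let $K=K(A;\rho,\eta)$ be the compact set of all $u\in\R^n$ such that
\[
(1-\eta)\sqrt{n/\rho}\le\norm u\le(1+\eta)\sqrt{n/\rho}
\]
and, for some $S\subseteq[m]$ with $|S|=N$,
\begin{equation}\label{eq:K}
\norm{A_Su}_1\le(1+\eta)\,t\sqrt{\frac{n\rho}{2eL}},\qquad \norm{A_Su}\le(1+\eta)\,t\sqrt n .
\end{equation}
We will show that $\mathrm w(K)$ is at least about $\sqrt n$. A second moment argument gives this with small probability, and concentration then raises the probability. This way of combining the two methods goes back to Frieze \cite{Fr}.

Let $\alpha:=e\,t^{-2}(1+\eta/2)^{-2}$ and $U:=2\sqrt{n/\rho}$. Note that $1/\alpha$ tends to zero faster than any power of $\eps$. For a unit vector $\omega$ and a set $S$ of size $N$, define
\begin{equation}\label{eq:Y}
Y_S(\omega):=\frac1I\int_{\ip u\omega=1}e^{-\alpha\norm{A_Su}^2/2}\,du,\qquad
I:=\int_{\ip u\omega=1}(1+\alpha\norm u^2)^{-N/2}\,du .
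\end{equation}
Then $\E Y_S(\omega)=1$. We obtain $X_S(\omega)$ from $Y_S(\omega)$ by restricting the first integral to $\norm u\le U$ and multiplying by the indicator of the event
\begin{equation}\label{eq:trunc}
Y_S(\omega)\le\binom mNe^{-\eta\rho/4}\quad\mbox{and}\quad K\cap\{u:\ip u\omega=1\}\ne\emptyset .
\end{equation}
Let $Z(\omega)$ be the average of $X_S(\omega)$ over all $S$ of size $N$. The next two lemmas are proved in the appendix. In both, $\omega$ and $\omega'$ are uniform on the unit sphere, and $\omega,\omega',A$ are independent.

\begin{lemma}\label{lem:first}
$\E Z(\omega)=1-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:second}
$\E Z(\omega)Z(\omega')\le2\sqrt n$ and $\E Z(\omega)^2\le e^{o(r)}$.
\end{lemma}

\begin{lemma}\label{lem:width}
Let $r\le\rho\le3r$. With probability at least $1-e^{-2\sqrt n}$, the set $K(A;\rho,\eta)$ is nonempty and has Gaussian width at least $(1-\eta)\sqrt n$.
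\end{lemma}
\begin{proof}
First let $\rho\in[r,4r]$, and put $\bar Z=\E_\omega Z(\omega)$, a function of $A$. By the two lemmas, $\E\bar Z=1-o(1)$ and $\E\bar Z^2\le2\sqrt n$. The Paley--Zygmund inequality gives $\Prob(\bar Z\ge1/2)\ge1/(10\sqrt n)$. By Markov's inequality, $\E_\omega Z(\omega)^2\le20\sqrt n\,\E Z(\omega)^2\le e^{o(r)}$ outside an event of probability $1/(20\sqrt n)$. Hence, for a set of matrices of probability at least $1/(20\sqrt n)$,
\[
\Prob_\omega(Z(\omega)>0)\ge\bar Z^2/\E_\omega Z(\omega)^2\ge e^{-o(r)} .
\]
For such a matrix consider $F(\omega)=\max_{u\in K}\ip u\omega$. This function is $U$-Lipschitz, and $F(\omega)\ge1$ whenever $Z(\omega)>0$, by \eqref{eq:trunc}. Since $n/U^2=\rho/4$, (F2) forces $\E_\omega F\ge1-o(1)$. We have shown that
\begin{equation}\label{eq:weak}
\Prob\big(\mathrm w(K)\ge(1-o(1))\sqrt n\big)\ge1/(20\sqrt n).
\end{equation}

Now let $\rho\le3r$ and $\ell=\lceil n\eps^3\rceil$. Replacing $\rho$ by $\rho+\ell$ changes both $\rho$ and $t$ by a factor $1+o(1)$, since $m\ell/r^2=O(\eps)$. Therefore, if $A$ and $A'$ differ in at most $\ell$ rows,
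\[
K(A';\rho+\ell,\eta/2)\subseteq K(A;\rho,\eta),
\]
as one sees by removing those rows from $S$. Apply \eqref{eq:weak} with the parameters $\rho+\ell$ and $\eta/2$, and then (F3) with the rows as factors. The conclusion fails with probability at most $20\sqrt n\,e^{-\ell^2/m}$. This is less than $e^{-2\sqrt n}$, because $\ell^2/m\ge n/(3\log^6n)$.
\end{proof}

\subsection{$\mathbf{p=1}$}
We take $u$ from $K$ and choose $v$ to vanish on the rows where $u$ is not controlled.

\begin{lemma}\label{lem:fail}
Let $(1+\eta)\kappa<k\le m$. With probability at least $1-e^{-\sqrt n}$, the 1-ARP is violated on $T=[k]$.
\end{lemma}
\begin{proof}
Form $A'$ from $A$ by replacing the rows in $T$ with independent copies. Then $\gamma=k^{-1/2}\sum_{i\in T}a_i$ is standard Gaussian and independent of $A'$. Take $\rho=r+2$, so that $N=m-n+1$ and $t=(1+o(1))2^{-m/r}$. Apply Lemma \ref{lem:width} to $K(A';\rho,\eta/20)$, and then (F2) to $\gamma$. With the stated probability there are $u$ and $S$ with $|S|=m-n+1$ and
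\[
\ip\gamma u\ge(1-\eta/10)\sqrt n,\qquad \norm{A'_Su}_1\le(1+\eta/10)\tau .
\]
The set $E=[m]\setminus(S\cup T)$ has at most $n-1$ elements, and almost surely any $n$ rows of $A$ are linearly independent. So there is a $v$ with $A_Ev=0$ and $\ip{a_i}v\ne0$ for all $i\in T$. Scale it so that $|\ip{a_i}v|\ge|\ip{a_i}u|$ on $T$. Then \eqref{eq:uv} gives
\[
\norm{\Delta_T}_1=\norm{A_Tu}_1\ge\sqrt k\ip\gamma u\ge\sqrt{1+\eta}\,(1-\eta/10)\tau>(1+\eta/10)\tau\ge\norm{\Delta_{T^c}}_1 .
\]
\end{proof}

\subsection{$\mathbf{p=2}$}
For intensities a single row can carry a mass of order $n$, instead of $\sqrt n$. This moves the transition by a multiple of $n$.

\begin{theorem}\label{thm:p2}
There is a universal constant $\eps_2>0$ such that, for large $n$ and $m\le(2+\eps_2)n$, we have $k_2(A)<1$ with probability at least $1-e^{-\sqrt n}$.
\end{theorem}
\begin{proof}
We find a violation on $T=\{1\}$. Deleting other rows preserves it, so we may take $m=2n+r$ with $r=\lceil\eps_2n\rceil$. Form $A'$ as in the last proof. Write $a_1=(\gamma+\gamma')/\sqrt2$, where $\gamma$ and $\gamma'$ are standard Gaussian and $\gamma,\gamma',A'$ are independent. Apply Lemma \ref{lem:width} to $A'$ with $\rho=2r+1$ and $\eta=1/10$. Each further step below fails with probability at most $e^{-cr}$.

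By (F2) we can choose $u$ and $S$, depending only on $A'$ and $\gamma$, with
\[
|S|=n+2r,\qquad \ip\gamma u\ge0.8\sqrt n,\qquad \norm u\le U,\qquad \norm{A'_Su}\le2t\sqrt n .
\]
Since $\gamma'$ is independent of $u$, we have $\ip{\gamma'}u\ge-0.1\sqrt n$, and so $\ip{a_1}u\ge\sqrt n/3$. Let $E=[m]\setminus(S\cup\{1\})$. The null space of $A_E$ has dimension at least $r$ and does not depend on $\gamma'$. Let $v$ be the projection of $a_1$ onto it. Anderson's inequality and the lower tail of $\chi_r$ give $\norm v\ge\sqrt r/2$. Since $\ip{a_1}v=\norm v^2$, \eqref{eq:uv} and (F1) yield
\[
|\Delta_1|\ge\tfrac16\sqrt{nr}\,\norm v,\qquad
\norm{\Delta_{T^c}}_1\le\norm{A'_Su}\norm{A'v}\le6t\sqrt{nm}\,\norm v .
\]
As $t\le2^{-1/(2\eps)}$, the first bound exceeds the second when $\eps_2$ is small.
\end{proof}

\section{Sharpness}\label{sec:sharp}
We call $f_1$ \emph{sharp with constant $\mu$} if $f_1(x)-f_1(x_*)\ge\mu\,\phi_1(x,x_*)$ for all $x$. In the absence of outliers, the best constant valid for all signals is
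\[
\mu(A):=\inf_{x\ne\pm y}\frac{\norm{|Ax|-|Ay|}_1}{\phi_1(x,y)} .
\]

\begin{lemma}\label{lem:growth}
We have $\mu(A)\ge\sqrt{\kappa r}/10$ with probability at least $1-e^{-r/2}$, and $\mu(A)\le2\sqrt{\kappa r}$ with probability at least $1-e^{-2\sqrt n}$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the event $\mu(A)<\sqrt{\kappa r}/10=\tau\sqrt\eps/10$. On $\mathcal B$, \eqref{eq:uv} provides unit vectors $u,v$ and a set $S$ with $\norm{A_Su}_1+\norm{A_{S^c}v}_1\le\tau\sqrt\eps/10$. We may assume $\ip uv\ge0$. Let $\gamma$ be standard Gaussian and independent of $A$. By Slepian's inequality, with conditional probability at least $e^{-r-o(r)}$,
\[
\ip\gamma u\ge\sqrt r,\qquad\ip\gamma v\ge\sqrt r,\qquad\norm\gamma\le2\sqrt n .
\]
In that case, with $\omega=\gamma/\norm\gamma$ and $W=\R\omega$, we have $\nu_S(\omega)+\nu_{S^c}(\omega)\le\tau/5$. Apply Lemma \ref{lem:split} conditionally on $\gamma$, with $\Omega=[m]$ and $R=r+2$. This gives $\Prob(\mathcal B)\le(e/5+o(1))^r\le e^{-r/2}$.

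For the upper bound, Lemma \ref{lem:width} provides a point $u\in K(A;r+2,1/4)$. Its set $S$ omits $n-1$ rows, so there is a $v$ with $A_{S^c}v=0$ and $\norm v=\norm u$. Hence $\mu(A)\le\norm{A_Su}_1/\norm u\le(5/3+o(1))\tau\sqrt\eps$.
\end{proof}

\begin{theorem}\label{thm:sharp}
In the range \eqref{eq:range}, the following holds with probability at least $1-2e^{-\eta r/20}$. For every $x_*$, and every $b$ that differs from $|Ax_*|$ in at most $(1-\eta)\kappa$ entries, $f_1$ is sharp with constant $\eta\sqrt{\kappa r}/80$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:det}(i), \ref{lem:arp} and \ref{lem:growth}, noting that $(1-\psi)/(1+\psi)\ge\eta/8$.
\end{proof}

By Lemma \ref{lem:growth}, the order $\sqrt{\kappa r}$ cannot be improved even without outliers. We next extend recovery and sharpness to all larger $m$.

\begin{corollary}\label{cor:all}
For every $c_0>2$ there are $s,c,\mu_0>0$ such that, for large $n$ and all $m\ge c_0n$, the following holds with probability at least $1-e^{-cm}$. For every $x_*$, and every $b$ that differs from $|Ax_*|$ in at most $sm$ entries, $f_1$ is sharp with constant $\mu_0m$. In particular, $\argmin f_1=\{\pm x_*\}$.
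\end{corollary}
\begin{proof}
Let $r=\lfloor\min\{c_0-2,\eps_0\}\,n\rfloor$, and select $B=\lfloor m/(2n+r)\rfloor$ disjoint blocks of $2n+r$ rows. The lower bound of Lemma \ref{lem:growth} fails for half or more of the blocks with probability at most $2^Be^{-rB/4}$. Otherwise $\mu(A)\ge2\mu_0m$, where $\mu_0>0$ depends only on $c_0$. If also $\norm A\le3\sqrt m$, then $\norm{\Delta_T}_1\le3m\sqrt s\,\phi_1(x,x_*)$ for $|T|\le sm$. Take $s=(\mu_0/6)^2$ and use \eqref{eq:basic}.
\end{proof}

\section{A fixed signal}
The signals built in Section 5 depend on $A$. If only the outliers may depend on $A$, half as many measurements suffice. In this section $m=n+r$, and the rest of \eqref{eq:range} is unchanged. The second moment computation below is of the kind used for random vector balancing in \cite{TMR}.

\begin{theorem}\label{thm:fixed}
Fix $x_*\ne0$, and let $m=n+r$ with $n/\log n\le r\le\eps_0n$. Then
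\[
\big\lfloor n\,4^{-(1+\eta)n/r}\big\rfloor\ \le\ k_1(A,x_*)\ \le\ n\,4^{-(1-\eta)n/r}.
\]
The first inequality holds with probability at least $1-e^{-cn}$, where $c=c(\eta)>0$. The second holds with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Normalize $\norm{x_*}=1$. Let $\xi=Ax_*$, and let $G$ be the restriction of $A$ to $x_*^\perp$. These are independent. For $\sigma\in\{\pm1\}^m$, write $\sigma\xi$ for the entrywise product.

\emph{Lower bound.} Put $\theta=n2^{-(1+\eta/2)/\eps}$. Let $\mathcal B$ be the event that $\norm A\le3\sqrt m$ and that $\norm{Gw+z}_1\le\theta$ for some unit $w\perp x_*$, some $\sigma$, and some $z\in\mathrm{span}(\xi,\sigma\xi)$. Let $\omega$ be an independent uniform unit vector in $x_*^\perp$. On $\mathcal B$ we have $\ip\omega w\ge\sqrt\eps/2$ with conditional probability at least $e^{-r}$. In that case, dividing $w$ and $z$ by $\ip\omega w$, we obtain
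\[
\ip\omega w=1,\qquad\norm{Gw+z}_1\le2\theta/\sqrt\eps,\qquad\norm z_1\le8m/\sqrt\eps .
\]
For each $\sigma$, the possible $z$ have an $\ell_1$ net of mesh $2\theta/\sqrt\eps$ with at most $(1+8m/\theta)^2=e^{O(1/\eps)}$ points. Condition on $\xi$ and $\omega$, and apply Lemma \ref{lem:ball} to each net point, with $d=n-2$, $\rho=r+2$ and $x=4\theta/\sqrt\eps$. Each application gives a probability of at most $e^{O(rL)}2^{-(1+\eta/2)n}$. Since $rL=o(n)$,
\[
\Prob(\mathcal B)\le e^r\,2^m\,e^{O(1/\eps)}\,e^{O(rL)}\,2^{-(1+\eta/2)n}\le e^{-cn}.
\]

Assume now that $\mathcal B$ fails, that $\norm A\le3\sqrt m$, and that $\norm\xi_1\ge m/2$. Up to sign, any $x$ can be written as $\lambda x_*+w$ with $\lambda\ge0$ and $w\perp x_*$. For $\Delta=|Ax|-|\xi|$ we have
\[
\norm\Delta_1=\min_\sigma\norm{Gw+\lambda\xi-\sigma\xi}_1\ge\theta\norm w,\qquad
\norm\Delta_1\ge\tfrac m2|\lambda-1|-3m\norm w .
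\]
Together these give $\norm{x-x_*}\le9\norm\Delta_1/\theta$. If $|T|\le n4^{-(1+\eta)/\eps}$, then
\[
\norm{\Delta_T}_1\le3\sqrt{|T|m}\,\norm{x-x_*}\le\norm\Delta_1/4 .
\]
By \eqref{eq:basic}, $f_1(x)-f_1(x_*)\ge\theta\norm{x-x_*}/18$, which proves the lower bound.

\emph{Upper bound.} Let $k=\lfloor n4^{-(1-\eta)/\eps}\rfloor+1$ and $T=[k]$. Define $A'$ and $\gamma$ as in Lemma \ref{lem:fail}, and now form $\xi$ and $G$ from $A'$. Put $\rho=r+1$. Realize $\Ran(G)$ as the null space of a $\rho\times m$ standard Gaussian matrix $H$, with $(G,H)$ independent of $\xi$ and $A_T$. Set $y_\sigma=\sigma\xi/\norm\xi$. For independent uniform $\sigma,\sigma'$ let $q=\ip{y_\sigma}{y_{\sigma'}}$.

Choose $\delta'>0$ so that $[m]$ has at most $2^{\eta m/4-1}$ subsets of size at most $\delta'm$. By the law of large numbers there is a $\delta=\delta(\eta)\in(0,1)$ such that, with probability $1-o(1)$, the vector $\xi$ has three properties: $\norm\xi=(1+o(1))\sqrt m$; $\sum_i\xi_i^4\le4\norm\xi^4/m$; and every set of more than $\delta'm$ coordinates carries at least the fraction $\delta/2$ of $\norm\xi^2$. Fix such a $\xi$. Then
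\begin{equation}\label{eq:q}
\Prob(|q|>x)\le2e^{-mx^2/8},\qquad\Prob(|q|>1-\delta)\le2^{-(1-\eta/4)m}.
\end{equation}
Define $\alpha$ by $(1+\alpha)^{\rho/2}=2^{(1-\eta/2)m}$, and put
\[
V_\sigma:=(1+\alpha)^{\rho/2}e^{-\alpha\norm{Hy_\sigma}^2/2}\,\mathbf 1\{\norm{Hy_\sigma}^2\le2\rho/\alpha\}.
\]
Gaussian integration, as in \eqref{eq:pair} below, gives $\E_HV_\sigma=1-o(1)$ and
\[
\E_HV_\sigma V_{\sigma'}\le\min\{(1-q^2)^{-\rho/2},(1+\alpha)^{\rho/2}\}.
\]
For $|q|\le1-\delta$ this is at most $e^{\rho q^2/(2\delta)}$, which has mean $1+o(1)$ by \eqref{eq:q}. The pairs with $|q|>1-\delta$ contribute at most $2^{-\eta m/4}$ to the mean. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
\[
\E_\sigma V_\sigma\ge1/2,\qquad\E_{\sigma,\sigma'}V_\sigma V_{\sigma'}\mathbf 1\{|q|>1-\delta\}\le2^{-\eta m/5}.
\]
Draw $\lfloor2^{\eta m/11}\rfloor$ sign vectors independently, with probabilities proportional to $V_\sigma$. The expected number of pairs with $|q|>1-\delta$ is less than one. So there is a family of this size in which every $V_\sigma$ is positive and the $y_\sigma$ are $\sqrt{2\delta}$-separated.

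For $\sigma$ in this family, let $Gw_\sigma$ be the projection of $\sigma\xi$ onto $\Ran(G)$. Applying (F1) to $H$ and $G$, with probability $1-o(1)$ we have
\[
\norm{Gw_\sigma-\sigma\xi}\le\norm\xi/\sqrt\alpha,\qquad\norm{w_\sigma}=O(1/\eps),\qquad\norm{w_\sigma-w_{\sigma'}}\ge\sqrt\delta/4\quad(\sigma\ne\sigma').
\]
Recall that $1/\eps\le\log n$. By Sudakov's inequality and (F2), with probability $1-o(1)$ some $w_\sigma$ satisfies $\ip\gamma{w_\sigma}\ge c\sqrt n$, where $c=c(\eta)>0$. Also $\norm{A_Tx_*}_1=o(\sqrt{kn})$ with probability $1-o(1)$, because its mean is at most $k$ and $k=o(n)$. Thus $\Delta=|Aw_\sigma|-|Ax_*|$ satisfies
\[
\norm{\Delta_T}_1\ge\tfrac c2\sqrt{kn}\ge\tfrac c2\,n2^{-(1-\eta)/\eps},\qquad
\norm{\Delta_{T^c}}_1\le2m/\sqrt\alpha=O\big(n2^{-(1-\eta/2)/\eps}\big).
\]
This is a violation on $T$, and Lemma \ref{lem:det}(ii) applies.
\end{proof}

\section{Concluding Remarks}
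The results of \cite{ABH,HLX} describe \eqref{eq:obj} when measurements are plentiful. Theorem \ref{thm:main} describes the opposite end, where robustness first appears. The comparison of the two objectives is more pronounced there. For large $m/n$ they tolerate different positive fractions of outliers \cite{HLX}, but for a fixed ratio slightly above $2$, $f_1$ corrects a positive fraction and $f_2$ corrects none. The difference lies in the objective and not in the data, since intensities can be converted to amplitudes by $b_i\mapsto|b_i|^{1/2}$ without creating new outliers.

Some questions remain. We have not found the critical oversampling ratio for $f_2$, which exceeds $2$ by Theorem \ref{thm:p2} and is finite by \cite{ABH}. For a fixed signal we have determined the exponential rate of $k_1(A,x_*)$, but not the prefactor. Finally, our results concern global minimizers, and they do not supply an efficient method for computing them.

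\section{Appendix}
We prove Lemmas \ref{lem:ball}, \ref{lem:first} and \ref{lem:second}. In the last two, the notation is that of Section 5.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:ball}.}
Let $B_1$ be the unit ball of $\ell_1^N$. Let $\Pi$ be a $\rho\times N$ matrix whose rows form an orthonormal basis of $\Ran(G)^\perp$. The event in question is $\Pi(z+g)\in x\Pi B_1$. Bounding the Gaussian density by its maximum, we see that its probability is at most
\begin{equation}\label{eq:dens}
(2\pi)^{-\rho/2}x^\rho\,\E\,\vol(\Pi B_1).
\end{equation}
Let $H$ be a $\rho\times N$ standard Gaussian matrix with columns $H_i$. Its row space is uniformly distributed and independent of $HH^T$. Using (F1) and $\E\chi_i\ge\sqrt{i-1}$, we get
\begin{equation}\label{eq:HPi}
\E\,\vol(HB_1)=\E\det(HH^T)^{1/2}\ \E\,\vol(\Pi B_1)\ge d^{\rho/2}\,\E\,\vol(\Pi B_1).
\end{equation}

We compute the volume of $HB_1=\mathrm{conv}(\pm H_i)$ by the classical method of summing over facets (see \cite{Ef}). Almost surely each facet has vertices $\sigma_iH_i$, $i\in F$, for a set $F$ of size $\rho$ and signs $\sigma_i$. Fix $F$ and the signs. Let $M$ be the square matrix with these vectors as rows, and let $y=M^{-1}(1,\dots,1)^T$. The vectors span a facet exactly when $|\ip{H_j}y|\le1$ for all $j\notin F$. The cone over that facet has volume $|\det M|/\rho!$.

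By rotation invariance we may replace $(1,\dots,1)$ with $(\sqrt\rho,0,\dots,0)$. This shows that $(|\det M|,\norm y)$ has the law of $(D\prod_{i=2}^\rho\chi_i,\ \sqrt\rho/D)$. Here $D\sim\chi_1$ is the distance from the first row to the span of the others, and it is independent of the product. Write $\Psi(a)=\Prob(\chi_1>a)$. We use $\E\prod_{i=2}^\rho\chi_i\le\sqrt{\rho!}$ and substitute $D=a\sqrt\rho$ to obtain
\[
\E\,\vol(HB_1)\le\frac{2^\rho}{\sqrt{\rho!}}\int_0^\infty a\,\rho\binom N\rho e^{-(\rho-1)a^2/2}(1-\Psi(a))^{N-\rho}|\Psi'(a)|\,da .
\]
The Mills ratio bound gives $e^{-a^2/2}\le\sqrt{\pi/2}\,(1+a)\Psi(a)$. Moreover, $\rho\binom N\rho\Psi^{\rho-1}(1-\Psi)^{N-\rho}|\Psi'|$ is the density of the $\rho$-th largest of $N$ independent copies of $\chi_1$. Calling that variable $\Theta$, we get
\begin{equation}\label{eq:volH}
\E\,\vol(HB_1)\le\frac{(2\pi)^{\rho/2}}{\sqrt{\rho!}}\,\E(1+\Theta)^\rho .
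\end{equation}
Let $a_0=\sqrt{2\log(eN/\rho)}$. For $a\ge0$ we have $\Prob(\Theta>a_0+a)\le\binom N\rho\Psi(a_0+a)^\rho\le e^{-\rho a^2/2}$. Hence
\[
\E(\Theta-a_0)_+^\rho\le(2/\rho)^{\rho/2}\,\Gamma(1+\rho/2)\le2^\rho,
\]
and Minkowski's inequality gives $\E(1+\Theta)^\rho\le(a_0+3)^\rho$. Combining this with \eqref{eq:dens}, \eqref{eq:HPi} and \eqref{eq:volH} proves the lemma.
\hfill$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:first}.}
Fix $S$ and $\omega$. Let $\mathbb Q$ be the probability law of the pair $(A,u)$ that has density $e^{-\alpha\norm{A_Su}^2/2}/I$ with respect to the product of $\Prob$ and Lebesgue measure on $\{\ip u\omega=1\}$. Then $\E X_S(\omega)$ is the $\mathbb Q$-probability that $\norm u\le U$ and \eqref{eq:trunc} holds. Below, ``typically'' means with $\mathbb Q$-probability $1-o(1)$.

Write $u=\omega+w$ with $w\perp\omega$. Then $A_Su=g+Gw$, where $g=A_S\omega$ and $G$ is the $N\times(n-1)$ restriction of $A_S$ to $\omega^\perp$.

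\emph{Step 1: the law of $u$.} Under $\mathbb Q$ the density of $w$ is proportional to $(1+\alpha+\alpha\norm w^2)^{-N/2}$. This is a multivariate Student law, and $\norm w^2$ is distributed as $(1+1/\alpha)\chi_{n-1}^2/\chi_\rho^2$. Given $u$, the entries of $A_Su$ are independent centered Gaussians of variance at most $1/\alpha$. So, typically,
\begin{equation}\label{eq:step1}
\norm u=(1+o(1))\sqrt{n/\rho},\qquad\norm{A_Su}\le2\sqrt{n/\alpha}.
\end{equation}

\emph{Step 2: the law of $A_S$.} Let $y$ be the projection of $g$ onto $\Ran(G)^\perp$. Evaluating the Gaussian integral in \eqref{eq:Y} gives
\[
Y_S(\omega)=D\,(1+\alpha)^{\rho/2}e^{-\alpha\norm y^2/2},\qquad D:=\frac{\det(G^TG)^{-1/2}}{\E\det(G^TG)^{-1/2}} .
\]
Thus under $\mathbb Q$ the matrix $G$ has density $D$ with respect to its Gaussian law. Given $G$, the vector $y$ is Gaussian on $\Ran(G)^\perp$ with variance $1/(1+\alpha)$ in each direction. From (F1), $\E\chi_i^{-2}=1/(i-2)$ and $\E\chi_i^{-1}\ge i^{-1/2}$, we find
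\[
\E D^2\le\prod_{i=\rho+1}^N\frac{i}{i-2}\le N^2 .
\]
Consequently $\mathbb Q(D>N^3)\le1/N$, and $\mathbb Q(\mathcal E)\le N\,\Prob(\mathcal E)^{1/2}$ for every event $\mathcal E$ determined by $G$. Using (F1) and $\rho^2/n\ge n/\log^2n$, we conclude that typically
\begin{equation}\label{eq:step2}
D\le N^3,\qquad\sigma_{\min}(G)\ge\frac{\rho}{5\sqrt n},\qquad\norm y^2=(1+o(1))\frac\rho\alpha .
\end{equation}
In that case $Y_S(\omega)\le(\alpha/e)^{\rho/2}e^{o(r)}=2^m(1+\eta/2)^{-\rho}e^{o(r)}$. Since $|N-m/2|\le4r$, Stirling's formula gives
\begin{equation}\label{eq:binom}
\binom mN=2^me^{-o(r)} .
\end{equation}
As $\log(1+\eta/2)\ge\eta/3$, the first condition in \eqref{eq:trunc} typically holds.

\emph{Step 3: a residual of small $\ell_1$ norm.} We claim that typically there is a $z\in y+\Ran(G)$ with
\begin{equation}\label{eq:lift}
\norm z_1\le(1+o(1))\norm y\sqrt{n/(2L)},\qquad\norm z\le\norm y\sqrt{n/\rho}.
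\end{equation}
Under $\mathbb Q$ the pair $(\Ran(G)^\perp,\,y/\norm y)$ is rotation invariant, and this determines its law. So we may realize it as follows. The subspace is the row space of a $\rho\times N$ standard Gaussian matrix. Denote the last row of that matrix by $\xi$, and the matrix of the other rows by $H'$. The unit vector is $\xi^\perp/\Vert\xi^\perp\Vert$, where $\xi^\perp$ is the component of $\xi$ orthogonal to the rows of $H'$.

Let $J$ index the $\lceil\rho L\rceil$ largest entries of $|\xi|$. Since $|J|/N=O(\eps L)$, the Gaussian tail asymptotics and Chebyshev's inequality show that all these entries are at least $(1-o(1))\sqrt{2L}$, with probability $1-o(1)$. Let $z_1$ be the projection of $\xi_J$ onto the space of vectors supported on $J$ and annihilated by $H'$. Given $\xi$, this is a uniform subspace of $\R^J$ of codimension $\rho-1=o(|J|)$. So by Markov's inequality, with probability $1-o(1)$,
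\[
\langle z_1,\xi^\perp\rangle=\ip{z_1}\xi=\norm{z_1}^2=(1-o(1))\norm{\xi_J}^2\ge(1-o(1))\,2L|J| .
\]
Put $z=\norm y\,\Vert\xi^\perp\Vert\,z_1/\norm{z_1}^2$. Its projection onto the row space is $y$. Since $\Vert\xi^\perp\Vert\le\norm\xi=(1+o(1))\sqrt n$, we have $\norm z\le(1+o(1))\norm y\sqrt{n/(2L|J|)}$. Together with $\norm z_1\le\sqrt{|J|}\norm z$, this gives \eqref{eq:lift}.

\emph{Step 4: a point of $K$.} Since $z\in g+\Ran(G)$, we can write $z=A_Su'$ with $\ip{u'}\omega=1$. By \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:lift},
\[
\norm{u'-u}\le\frac{\norm z+\norm{A_Su}}{\sigma_{\min}(G)}=O\Big(\frac1{\eps\sqrt\alpha}\Big)=o(1).
\]
Hence $\norm{u'}=(1+o(1))\sqrt{n/\rho}$. Also $\norm y=(1+o(1))(1+\eta/2)\,t\sqrt{\rho/e}$, so \eqref{eq:lift} implies \eqref{eq:K} for $u'$. Thus $u'\in K$, which is the second condition in \eqref{eq:trunc}.
\hfill$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:second}.}
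We treat two cases together: (a) $\omega'$ is independent of $\omega$, and (b) $\omega'=\omega$.

\emph{Step 1: one pair of sets.} Let $q$ be the cosine of the angle between two vectors $u$ and $u'$. Put $\beta=\alpha\norm u^2/(1+\alpha\norm u^2)$, and define $\beta'$ from $u'$ in the same way. For a standard Gaussian vector $a$,
\begin{equation}\label{eq:pair}
\frac{\E\,e^{-\alpha(\ip au^2+\ip a{u'}^2)/2}}{\E\,e^{-\alpha\ip au^2/2}\ \E\,e^{-\alpha\ip a{u'}^2/2}}=(1-\beta\beta'q^2)^{-1/2}.
\end{equation}
This identity is familiar from spiked Wishart models \cite{PWBM}. If $\norm u,\norm{u'}\le U$, then $1-\beta\beta'q^2\ge\max\{1-q^2,\vartheta^2\}$, where $\vartheta:=(1+\alpha U^2)^{-1/2}$. For $|S\cap S'|=j$, dropping the indicators of \eqref{eq:trunc} therefore gives
\[
M_j:=\E X_S(\omega)X_{S'}(\omega')\le\E\max\{1-q^2,\vartheta^2\}^{-j/2}.
\]
On the right, given $\omega$ and $\omega'$, the vectors $u$ and $u'$ are independent, with density $(1+\alpha\norm\cdot^2)^{-N/2}/I$ on their respective hyperplanes.

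In case (a) the directions of $u$ and $u'$ are independent and uniform. So $q$ has density at most $\frac12\sqrt n\,(1-q^2)^{(n-3)/2}$ on $[-1,1]$, and
\begin{equation}\label{eq:Ma}
M_j\le\sqrt n\,\vartheta^{-(j-n+3)_+}.
\end{equation}

In case (b) put $\hat u=u/\norm u$ and $\lambda=\ip{\hat u}\omega$. Central projection from the sphere to the hyperplane has Jacobian $\lambda^{-n}$. Given $\omega$, the density of $\hat u$ relative to the uniform measure is thus proportional to $\lambda_+^{\rho-1}(\lambda^2+\alpha)^{-N/2}$. The second factor varies by a ratio of at most $e^{N/(2\alpha)}=e^{o(r)}$. After averaging over $\omega$, the joint density of $(\hat u,\hat u')$ is at most
\[
e^{o(r)}\,\frac{\E_\omega|\ip{\hat u}\omega\ip{\hat u'}\omega|^{\rho-1}}{(\E_\omega|\ip{\hat u}\omega|^{\rho-1})^2}
\le e^{o(r)}\,\frac{\E|gg'|^{\rho-1}}{(\E|g|^{\rho-1})^2}\le e^{o(r)}(1+|q|)^{\rho}.
\]
Here $g$ and $g'$ are standard Gaussians with correlation $q$. For the first inequality, write a Gaussian vector as $\chi_n\omega$ and use $\E\chi_n^{2\rho-2}\ge(\E\chi_n^{\rho-1})^2$. For the second, use $4|gg'|\le\max_\pm(g\pm g')^2$ and Stirling's estimate $\E|g|^{2\rho-2}=2^{\rho}e^{o(r)}(\E|g|^{\rho-1})^2$. Hence in case (b)
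\begin{equation}\label{eq:Mb}
M_j\le e^{o(r)}2^\rho\,\vartheta^{-(j-n+3)_+}\quad\mbox{for all }j,
\end{equation}
and for $j\le0.6n$ we have the better bound
\begin{equation}\label{eq:Mc}
M_j\le e^{o(r)}\max_q e^{\rho|q|-nq^2/6}=e^{o(r)} .
\end{equation}

\emph{Step 2: averaging over the overlap.} The moment to be bounded is the mean of $M_j$ when $S$ is fixed and $S'$ is uniform. The overlap $j$ is hypergeometric with mean $(1/2+o(1))n$, so $\Prob(j>0.6n)\le e^{-cn}$ by Hoeffding's inequality. By \eqref{eq:Ma}--\eqref{eq:Mc}, the range $j\le n-3$ contributes at most $\sqrt n$ in case (a) and at most $e^{o(r)}$ in case (b).

In the remaining range, $i:=N-j\le\rho+1$. At most $(em/i)^{2i}$ sets $S'$ have a given value of $i$, where this expression is read as $1$ for $i=0$. Put $i_0=r\sqrt\eps$.

For $i\le i_0$ we use the truncation \eqref{eq:trunc}, which gives $M_j\le\binom mNe^{-\eta\rho/4}$. These values of $i$ contribute at most
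\[
(i_0+1)(em/i_0)^{2i_0}e^{-\eta\rho/4}=e^{o(r)-\eta\rho/4}=o(1).
\]

For $i_0<i\le\rho+1$ we have $j-n+3=\rho+2-i$. Since $\vartheta^{-1}=O(t^{-1}\eps^{-1/2})$ and $t^{-\rho}=2^m$, both \eqref{eq:Ma} and \eqref{eq:Mb} give $M_j\le e^{O(rL)}2^mt^{i-2}$. There are $e^{O(rL)}$ sets $S'$ in this range. By \eqref{eq:binom} and $t\le2^{-1/(2\eps)}$, they contribute at most
\[
e^{O(rL)}\,t^{i_0-2}\le\exp\big(O(rL)-cr/\sqrt\eps\big)=o(1).
\]
Adding the three ranges proves both bounds.
\hfill$\square$

\end{document}
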